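# RobustFold: Provably Robust Multiple Periodicity Detection from Few Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitored time series is often a trend plus several periodic components, observed through noise and outliers. Detectors such as RobustPeriod target this model but are not guaranteed to find the periods. Guarantees from robust Fourier analysis need about $P^2$ samples to handle arbitrary waveforms with periods up to $P$. We show that polylogarithmically many cycles suffice. For $m$ components our algorithm needs about $m^5$ times a polylogarithmic number of cycles, and it runs in polynomial time with an exponent independent of $m$. The waveforms are arbitrary and their frequencies need not be separated. The noise may be asymmetric, have no moments, come in bursts, and consist of 99% outliers. With high probability the algorithm reports no false period, and it reports every period above an explicit threshold. It also tolerates any fraction below one half of randomly placed outliers with adversarial values, from a number of cycles that is optimal up to a constant for fixed $m$. In contrast, we prove that finding the best-fitting periods is NP-hard.

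## 1 Introduction

Server workloads, traffic counts and physiological recordings often repeat on several time scales at once. Forecasting or monitoring them starts with finding the periods. Wen et al. [1] model such a series as a trend, plus periodic components of unknown shape, plus noise and outliers, and ask for the number of components and their periods. Their algorithm, RobustPeriod, performs well in experiments. Its theory describes one Huber-periodogram ordinate in the absence of a signal. This leaves open when the task can be solved, and whether it can be solved efficiently.

Three features make the task hard. First, records contain few cycles. A daily pattern sampled every minute has $P=1440$, so $P^2$ samples take four years to collect. In a shorter record, harmonics of different periods fall closer together than the Fourier resolution. Second, a waveform may consist of sharp spikes, which look like outliers when examined one at a time. Third, amplitudes may differ greatly. Clipping at the scale of a weak component distorts a strong one and creates spurious harmonics, while clipping at the scale of the strong one lets the outliers through.

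One approach is to treat the signal as a sum of about $mP$ sinusoids. For worst-case amplitudes, the known robust methods then need about $(mP)^2$ samples. Another is to fit each of the $P^m$ tuples of periods in turn, which takes time exponential in $m$.

We propose an algorithm, RobustFold, that avoids both costs. The decomposition of a signal into periodic components can be very ill conditioned, but we show that it always has a well-conditioned decomposition into seasonal moving averages. It therefore suffices to estimate averages along arithmetic progressions. We estimate each at its own scale, which separates recurring spikes from outliers. This halves the current error, and an adaptive filter then restores the structure needed to repeat the step.

In summary, we obtain the following results.

- Under an arbitrary noise law, the signal is recovered from $\mathrm{poly}(m)$ times polylogarithmically many cycles. The error is optimal up to a factor of the same form (Theorem 1).
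- Under adversarial outlier values, $\Theta(\log P)$ cycles are necessary and sufficient for fixed $m$ and outlier rate (Theorem 2, Proposition 10).
- A convex test finds the periods without false alarms (Theorem 3). When the inliers are exact, it is possible to find all periods of every integer-valued signal (Corollary 4).
- Direct fitting is NP-hard, even with $P^{2-\delta}$ samples (Theorem 12).

## 2 Related Work

Most detectors use the periodogram or the autocorrelation [2, 3], sometimes in robust form [1, 4]. Vogt and Linton [5] prove consistency for one period with a trend, under moment conditions. Karabash and Prestin [6] recover a fixed set of frequencies in heavy-tailed noise. Another line of work uses dictionaries of periodic subspaces [7]. There the minimal noiseless record length is known [8], and noisy guarantees rely on coherence conditions and on bounded or Gaussian noise [9, 10].

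For a signal with $s$ spectral lines and a constant fraction of outliers, Chen and Chi [11] need about $s^2$ samples and an incoherence condition. Chen and De [12] allow any fraction below one half, with adversarial values, and use about $s^2$ queries. Fernandez-Granda et al. [13] reach nearly linear $s$, assuming separated frequencies and random phases, and ask whether the random phases are necessary. We remove both assumptions for multi-periodic spectra.

Several of our tools are borrowed. Fitting a reproducing filter by convex programming is due to Juditsky and Nemirovski [14]. Ostrovskii [15] shows that this is nearly minimax in Gaussian noise. Our norm is an atomic norm [16], and one of our programs resembles the Dantzig selector [17]. Our local averages combine the scale trade-off of Catoni [18], the empirical characteristic function as in Bahmani [19], and Lepski's rule [20]. Estimation with a majority of random outliers is studied for regression and PCA in [21].

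## 3 Methodology

### 3.1 Framework Overview

We observe $y_t$ for $t\in[N]=\{0,\dots,N-1\}$. Periods are integers at most $P$, where $P\ge2$, and $L=N/P$ is the number of cycles. Vector norms are taken over $[N]$ unless indicated. The letters $C,c$ denote positive absolute constants.

Let $(Sx)_t=x_{t-1}$. A real sequence $x$ on $\mathbb Z$ has **order $m$** if

$$\prod_{i=1}^m(1-S^{T_i})\,x=0\qquad\text{for some integers }1\le T_i\le P. \tag{1}$$

A polynomial trend of degree $j$ plus $j'$ arbitrary periodic components has order $j+j'+1$. Repeated $T_i$ allow waveforms that drift polynomially. Every solution of (1) has a unique expansion

$$x_t=\sum_{\omega\in\mathbb Q/\mathbb Z}c_\omega(t)e^{2\pi i\omega t},\qquad \deg c_\omega<\#\{i:T_i\omega\in\mathbb Z\}. \tag{2}$$

For $q\ge2$ let $\Omega_q=\{a/q:\gcd(a,q)=1\}\subset\mathbb Q/\mathbb Z$. The period $q$ is **present** if $c_\omega\ne0$ for some $\omega\in\Omega_q$, and **absent** otherwise. This does not depend on how $x$ is split into components. If no component period divides another, and each component of period $T$ has a nonzero harmonic in $\Omega_T$, then the component periods are exactly the present integers that are maximal under divisibility.

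We use two noise models. In both, $\max_{t\in[N]}|x_t|\le2^B\sigma$ for some $\sigma>0$ and $B\ge1$.

**Model A (arbitrary noise law).** Here $y=x+f+\xi$. The misfit $f$, such as a non-polynomial part of the trend, satisfies $\|f\|_2\le\Delta\sqrt N$. The $\xi_t$ share an unknown law with $\Pr(|\xi_t|\le\sigma)\ge p>0$. For every $s$, the families $(\xi_t)_{t\le s}$ and $(\xi_t)_{t\ge s+P}$ are independent.

**Model B (adversarial values).** Each $t$ enters a set $O_1$ independently, with probability at most $(1-\alpha)/2$, where $0<\alpha\le1$. An adversary who sees $O_1$ picks a set $O_2$ of outages, covered by $J$ intervals of $P$ points. It then picks any $y$ with $\sum_{t\notin O_1\cup O_2}|y_t-x_t|\le\sigma N$.

The algorithm is given $m,P,\sigma,B$, and either $p,\Delta$ or $\alpha$. Only an upper bound on the order is needed. The running time is polynomial in $N$, $B$ and the input length, with an absolute exponent.

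**Theorem 1.** *In Model A let $\Lambda=\log(NB)$, and suppose $L\ge Cm^5p^{-8}\Lambda^3$. With probability at least $1-1/N$, RobustFold returns $\hat x$ such that*

$$\min_{b\in\mathbb R}\frac{\|\hat x-x-b\|_2}{\sqrt N}\le\varepsilon,\qquad \varepsilon=\frac{Cm}{p^2}\Big(\sigma\Lambda\sqrt{\frac mL}+\Delta\Big). \tag{3}$$

The constant $b$ is unavoidable because the noise is not centered. The ratio of amplitude to noise enters only through a double logarithm.

**Theorem 2.** *In Model B suppose $L\ge C\,17^m\alpha^{-2}\log N$ and $J\le c\,5^{-m}\alpha L$. With probability at least $1-1/N$, RobustFold returns $\hat x$ with $\|\hat x-x\|_1\le8\sigma N/\alpha$.*

Throughout we put

$$k=\lceil2\log(2m)\rceil,\qquad \ell=\Big\lfloor\frac{L}{16mk}\Big\rfloor,\qquad W=2mk\ell P\le\frac N8,\qquad \varrho=\frac{\sqrt m}{\ell P}.$$

We assume $L\ge32m^2k$, as both theorems imply. Then $\ell\ge2m$, $\ell\ge L/(32mk)$ and $\varrho\le32m^{3/2}k/N$.

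An integer $1\le T\le P$ **shadows** a frequency $\omega$ if $\omega$ is within $\varrho$ of a multiple of $1/T$. It is **foreign** to $q$ if $q\nmid T$. Suppose the amplitudes on $\Omega_q$ are constant, as they are for a trend plus periodic components. With $M=m+\lceil2m\log P\rceil$, define the unshadowed energy

$$E_q=\min_U\ \sum\big\{|c_\omega|^2:\ \omega\in\Omega_q\text{ is shadowed by no }T\in U\big\},$$

where $U$ ranges over sets of at most $M$ foreign integers.

**Theorem 3.** *Given $\hat x$ and any $\varepsilon>0$ satisfying the inequality in (3), a polynomial-time test reports a set of periods that contains no absent period. It contains every $q$ with constant amplitudes for which*

$$E_q>C\varepsilon^2\qquad\text{or}\qquad\sum_{\omega\in\Omega_q}|c_\omega|^2>C\varepsilon^2(1+q^2/\ell^2)^{4m}. \tag{4}$$

Neither condition involves the amplitudes of the other periods, except through $\varepsilon$. Section 4.2 shows that both the shadows and an exponent linear in $m$ are needed.

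**Corollary 4.** *Let $x$ be integer valued, with $|x_t|\le2^B$ on $[N]$. Suppose the inliers are exact: $\Delta=0$ and $\Pr(\xi_t=0)\ge p$ in Model A, or $y=x$ off $O_1\cup O_2$ in Model B. Under the hypotheses on $L$ and $J$ above, with probability at least $1-1/N$ one can compute $x-x_0$ and the set of present periods exactly, in polynomial time.*

*Proof.* Every $\sigma>0$ is admissible. Take $\sigma=N^{-C}$, which increases $B$ by $O(\log N)$. Every entry of $\hat x$ then has error below $1/4$, up to a common constant, so rounding $\hat x_t-\hat x_0$ gives $x_t-x_0$. This sequence obeys a recurrence of length at most $mP\le N/2$. Hence its first $N$ terms determine its minimal polynomial [22]. The period $q$ is present exactly when the $q$th cyclotomic polynomial divides it. ∎

RobustFold has three components: a refitting step (Section 3.3), a correction step (Section 3.4), and the period test (Section 3.5). We take $(\nu,K)=(2,e)$ in Model A and $(\nu,K)=(1,2^m)$ in Model B, and write $\|\cdot\|=\|\cdot\|_\nu$ for vectors. The stopping level $d_*$ is set in Section 3.4.

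> 1. Set $\tilde x=0$ and $d=N^{1/\nu}2^B\sigma$.
> 2. While $d\ge d_*$, set $x'=\mathrm{Refit}(\tilde x,d)$, then $\tilde x=x'+\mathrm{Correct}(y-x',\,18K^2d)$, and halve $d$.
> 3. Output $\hat x=\tilde x$, and test each $q=2,\dots,P$.

The invariant is $\|\tilde x-x\|\le d$, up to an additive constant in Model A.

We describe the convex programs as if they were solved exactly. They have polynomial size, bounded variables and efficient separation oracles. The ellipsoid method [23] therefore solves them to exponentially small error, which affects only the constants.

### 3.2 Seasonal Smoothing and the Folding Norm

Our basic filter is a truncated form of seasonal exponential smoothing [24]. For an integer $n\ge2m$ let $\rho=1-1/n$ and

$$a_n(z)=\frac{1-\rho}{1-\rho^{kn}}\sum_{j=1}^{kn}\rho^{j-1}z^j .$$

Its coefficients lie in $[0,2/n]$ and sum to one.

**Lemma 5.** *For $|z|=1$ and $v=n^2|1-z|^2$,*

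$$\Big(1-\frac1{2m}\Big)^2\frac{v}{1+v}\le|1-a_n(z)|^2\le e^{2/m}.$$

*Proof.* Let $a_\infty=(1-\rho)z/(1-\rho z)$. Then $1-a_\infty=(1-z)/(1-\rho z)$, so

$$|1-a_\infty|^2=\frac{v}{1+\rho v}\in\Big[\frac v{1+v},\ 1+\frac1m\Big].$$

Also $a_n-a_\infty=a_\infty\rho^{kn}(1-z^{kn})/(1-\rho^{kn})$. Using $|1-z^{kn}|\le kn|1-z|$ and $\rho^{kn}\le e^{-k}$ gives

$$|a_n-a_\infty|\le\frac{k}{e^k-1}|1-a_\infty|\le e^{-k/2}|1-a_\infty|\le\frac{|1-a_\infty|}{2m}.$$

Both bounds follow. ∎

Write $a=a_\ell$. For an interval $I\subseteq[N]$ and a lag $T$ with $P\le|T|<2P$, define the **folding operator** $Ag=1_I\cdot a(S^T)g$ on $\mathbb R^N$, where $g$ is extended by zero. The family $\mathcal A$ of these operators has at most $N^3$ members. Each has nonnegative entries, with row and column sums at most one, so its norm is at most one.

A column of some $A$ is called a **window**. Its entries are at most $2/\ell$, and the points of its support are at least $P$ apart. The **folding norm** is

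$$\|u\|_{\mathcal A}=\min\Big\{\sum_{A\in\mathcal A}\|g_A\|:\ u=\sum_{A\in\mathcal A}Ag_A\Big\}.$$

For a polynomial $g$, let $|g|_*$ be its maximum modulus on the unit circle if $\nu=2$, and the sum of its absolute coefficients if $\nu=1$. This bounds the norm of $g(S^{\pm1})$ on $\ell^\nu(\mathbb Z)$. Let $\Phi$ be the convex set of real polynomials

$$\phi(z)=\sum_{T=P}^{2P-1}a(z^T)g_T(z),\qquad \deg g_T\le W-2k\ell P,\quad\sum_T|g_T|_*\le mK,\quad|1-\phi|_*\le K.$$

Split an interval $I\subseteq[N]$ of at least $2W$ points into its left and right halves $I^-$ and $I^+$. Let $\phi_Iv$ equal $\phi(S)v$ on $I^+$, equal $\phi(S^{-1})v$ on $I^-$, and vanish elsewhere. It uses only the values of $v$ on $I$.

**Lemma 6.**

*(a) For $\phi\in\Phi$, we have $\|\phi_Iv\|_{\mathcal A}\le2mK\|1_Iv\|$ and $\|1_Iv-\phi_Iv\|\le2K\|1_Iv\|$.*

*(b) For any $T_1,\dots,T_m\le P$ there is $\phi^\circ\in\Phi$ with $\phi^\circ_Iv=1_Iv$ for every solution $v$ of (1).*

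*Proof.* (a) On $I^+$ we have $\phi_Iv=\sum_Ta(S^T)[g_T(S)1_Iv]$. The bracket may be restricted to $[N]$, and its norm is at most $|g_T|_*\|1_Iv\|$. The half $I^-$ is symmetric. The second bound follows from $|1-\phi|_*\le K$.

(b) Let $T_i'=T_i\lceil P/T_i\rceil\in[P,2P)$, and put

$$\phi^\circ=1-\prod_i\big(1-a(z^{T_i'})\big)=\sum_ia(z^{T_i'})\prod_{j<i}\big(1-a(z^{T_j'})\big).$$

Each factor $1-a(z^{T_i'})$ has $|\cdot|_*\le K^{1/m}$, by Lemma 5 if $\nu=2$ and directly if $\nu=1$. So $\phi^\circ\in\Phi$. Since $a(1)=1$, the polynomial $1-\phi^\circ$ is divisible by $\prod_i(1-z^{T_i})$. Equation (1) is unchanged when $S$ is replaced by $S^{-1}$, so both filters reproduce $v$. ∎

Thus every signal of order $m$ satisfies $\|x\|_{\mathcal A}\le2mK\|x\|$, however close its frequencies are.

### 3.3 Adaptive Filtering: Restore Periodic Structure

The correction step needs an error that is small in the folding norm. To obtain one, $\mathrm{Refit}(\tilde x,d)$ finds $\phi\in\Phi$ with $\|\tilde x-\phi_{[N]}\tilde x\|\le2Kd$, and returns $x'=\phi_{[N]}\tilde x$.

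**Proposition 7.** *Suppose $x$ has order $m$ and $\|\tilde x-x\|\le d$. Then this program is feasible, and with $D=18K^2d$,*

$$\|x-x'\|\le D,\qquad\|x-x'\|_{\mathcal A}\le mD. \tag{5}$$

*Proof.* Let $h=x-\tilde x$ and drop the subscript $[N]$. By Lemma 6, $\|\tilde x-\phi^\circ\tilde x\|=\|h-\phi^\circ h\|\le2Kd$, so the program is feasible. For any feasible $\phi$ we have $\|x-x'\|\le d+2Kd\le D$.

Write $x-x'=v+\phi h$, where

$$v=x-\phi x=(\tilde x-\phi\tilde x)+(h-\phi h),\qquad\|v\|\le4Kd.$$

On each half of $[N]$, the vector $v$ agrees with a solution of (1), because the solutions are closed under shifts. Applying Lemma 6 to each half gives $\|v\|_{\mathcal A}\le16mK^2d$. Finally, $\|\phi h\|_{\mathcal A}\le2mKd$. ∎

The filters are one-sided, so no samples are lost at the ends of the record. We can therefore iterate as often as the amplitudes require.

### 3.4 Robust Folding: Halve the Error

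#### 3.4.1 Arbitrary noise law

Let $\chi(\theta)=\mathbb Ee^{i\theta\xi_0}$, $\zeta_t(\theta)=e^{i\theta\xi_t}-\chi(\theta)$ and $Z_\theta=\operatorname{diag}(\zeta_t(\theta))$. Put

$$\lambda=C_0\sqrt{\Lambda/\ell},\qquad\gamma=c_0p^2/m,\qquad R=\lceil4/p\rceil,\qquad d_*=\frac{\sqrt N(\lambda\sigma+\Delta)}{18e^2\gamma}.$$

The absolute constants $C_0\ge1$ and $c_0\le1/48$ are fixed below. The hypothesis of Theorem 1 then ensures

$$\lambda\sqrt\Lambda\le\gamma^2. \tag{6}$$

**Lemma 8.** *Let $\Theta$ be a fixed set of at most $(NB)^3$ real numbers. With probability at least $1-1/N$, for all $\theta\in\Theta$, all windows $w$ and all $A,A'\in\mathcal A$,*

$$\Big|\sum_tw_t\zeta_t(\theta)\Big|\le\lambda,\qquad\|A^{\mathsf T}Z_\theta A'\|_{\rm op}\le\lambda. \tag{7}$$

*Proof.* The first sum has independent centered terms, and $\sum w_t^2\le2/\ell$. By Hoeffding's inequality it exceeds $\lambda$ with probability at most $4e^{-c\ell\lambda^2}$.

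For the second bound we use the matrix Bernstein inequality [25, Theorem 1.6]. Let $X_j$ be independent centered $N\times N$ matrices of norm at most $r$. If $\sum\mathbb EX_jX_j^*$ and $\sum\mathbb EX_j^*X_j$ have norm at most $v$, then

$$\Pr\Big(\big\|\textstyle\sum X_j\big\|_{\rm op}\ge u\Big)\le2N\exp\Big(-\frac{u^2/2}{v+ru/3}\Big).$$

Cut $[N]$ into blocks of $P$ points, the last possibly shorter, with coordinate projections $\Pi_j$. Shifts of a block by distinct multiples of a lag are disjoint, so $\|A^{\mathsf T}\Pi_j\|_{\rm op}^2\le2/\ell$. Hence $X_j=A^{\mathsf T}\Pi_jZ_\theta A'$ satisfies

$$\|X_j\|_{\rm op}\le\tfrac4\ell,\qquad X_jX_j^*\preceq\tfrac8\ell A^{\mathsf T}\Pi_jA,\qquad X_j^*X_j\preceq\tfrac8\ell A'^{\mathsf T}\Pi_jA'.$$

The even blocks are independent, and so are the odd blocks. Apply the inequality to each family with $r=4/\ell$, $v=8/\ell$ and $u=\lambda/2\le1$. The failure probability is at most $4Ne^{-c\ell\lambda^2}$. A union bound completes the proof for $C_0$ large. ∎

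The event (7) involves only the noise. We may therefore apply it to residuals that depend on the noise, and reuse the same data in every round.

We now define $\mathrm{Correct}(r,D)$. Let $\bar D=D/\sqrt N$, and let $h_j=2^j\gamma\bar D$ for $0\le j\le j_1=\lceil\log_2N\rceil$.

1. Put $\hat\chi(\theta)=N^{-1}\sum_te^{i\theta r_t}$. For each $j$, choose $\theta_j$ to maximize $|\hat\chi|$ over the candidates $n\lambda/(Rh_j)$, $1\le n<R$.
2. For each window $w$, form the intervals with radii $300p^{-2}h_j$ and centers
$$b_{w,j}=\frac1{\theta_j}\operatorname{Im}\frac{\sum_tw_te^{i\theta_jr_t}}{\hat\chi(\theta_j)}.$$
Intersect them in the order $j=j_1,j_1-1,\dots,0$, and let $b_w$ be a point of the last nonempty intersection. Let $b_A$ collect these numbers over the columns of $A$.
3. Return $u$ with $\|u\|_{\mathcal A}\le3mD$ and $\|b_A-A^{\mathsf T}u\|_2\le C_1p^{-2}\gamma D$ for all $A$. Here $C_1$ is an absolute constant given by the proof below.

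**Proposition 9.** *Suppose that (5) holds, that $\lambda\sigma+\Delta\le\gamma\bar D$, and that (7) holds at all candidates. Let $\delta$ be $x-x'$ minus its mean. Then $u=\mathrm{Correct}(y-x',D)$ exists, and $\|u-\delta\|_2\le D/(36e^2)$.*

*Proof.* Adding a constant to $r$ changes neither $|\hat\chi|$ nor $b_{w,j}$. So we may assume $r=\delta+f+\xi$. Averaging the constant vector over the past on one half of $[N]$, and over the future on the other, shows $\|\mathbf 1\|_{\mathcal A}\le2\sqrt N$. Hence $\|\delta\|_2\le D$ and $\|\delta\|_{\mathcal A}\le3mD$.

Every candidate satisfies $\theta\le\lambda/(\gamma\bar D)$. By (6) and the hypothesis,

$$\theta\Delta\le\lambda,\qquad\theta\bar D\le1/m,\qquad\theta^2\bar D^2\le\lambda.$$

Taylor's formula gives

$$\big|e^{i\theta r_t}-(\chi+\zeta_t)(1+i\theta\delta_t)\big|\le\theta|f_t|+\theta^2\delta_t^2/2. \tag{8}$$

*The denominator is large.* Average (8) over $t$. We have $\sum\delta_t=0$, and (7) gives $|v^{\mathsf T}Z_\theta v'|\le\lambda\|v\|_{\mathcal A}\|v'\|_{\mathcal A}$. Therefore

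$$|\hat\chi-\chi|\le4\lambda+6m\lambda\theta\bar D+\theta\Delta+\theta^2\bar D^2/2\le12\lambda\le p/4.$$

Fix $j$ and let $\vartheta=\lambda/(Rh_j)$, so that $R\vartheta\sigma\le1$. When $|\xi_0|\le\sigma$, the phases $n\vartheta\xi_0$ with $0\le n<R$ lie in an arc of length one. Thus

$$\tfrac34pR^2\le pR^2\cos^2\tfrac12\le\mathbb E\Big|\sum_{n=0}^{R-1}e^{in\vartheta\xi_0}\Big|^2\le R+R^2\max_{1\le n<R}|\chi(n\vartheta)|.$$

So some candidate has $|\chi|\ge p/2$, and $|\hat\chi(\theta_j)|\ge p/4$.

*Each window finds its scale.* Define

$$\mu_w=\sum w_t\delta_t,\quad s_w^2=\sum w_t\delta_t^2,\quad f_w=\sum w_t|f_t|,\quad\psi_w=\max_j\Big|\sum w_t\zeta_t(\theta_j)\delta_t\Big|,$$

and let $\kappa_w=\gamma s_w+f_w+\psi_w$. Sum (8) against $w$, replace $\chi$ by $\hat\chi$, and use $|\mu_w|\le s_w$. This gives

$$|b_{w,j}-\mu_w|\le\frac4p\Big(\frac{13\lambda}{\theta_j}+12\lambda s_w+\psi_w+f_w+\frac{\theta_js_w^2}2\Big).$$

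Here $\lambda/\theta_j\le Rh_j$, $12\lambda\le\gamma$, and $\theta_js_w^2\le(\gamma s_w)^2/h_j$. Whenever $h_j\ge\kappa_w$, the right side is therefore at most $300p^{-2}h_j$, and the $j$th interval contains $\mu_w$.

Sum over the $N$ columns of one operator $A$. Its row sums are at most one, so $\sum s_w^2\le D^2$ and $\sum f_w^2\le N\Delta^2\le\gamma^2D^2$. By (7) and (6),

$$\sum_w\psi_w^2\le\sum_j\|A^{\mathsf T}Z_{\theta_j}\delta\|_2^2\le(j_1+1)(3m\lambda D)^2\le C\gamma^2D^2.$$

Hence $\sum\kappa_w^2\le C\gamma^2D^2$. Since $N$ is large, each $\kappa_w$ is at most $h_{j_1}$.

Let $j$ be the least index with $h_j\ge\kappa_w$. The intervals from $j_1$ down to $j$ all contain $\mu_w$, so $b_w$ lies in the $j$th. Therefore

$$|b_w-\mu_w|\le600p^{-2}(\gamma\bar D+2\kappa_w).$$

Summing squares gives $\|b_A-A^{\mathsf T}\delta\|_2\le C_1p^{-2}\gamma D$, with $C_1$ independent of $c_0$.

*The averages determine the residual.* We have shown that $\delta$ is feasible in step 3. For any feasible $u$, write $u-\delta=\sum Ag_A$ with $\sum\|g_A\|_2\le6mD$. Then

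$$\|u-\delta\|_2^2=\sum_A\langle g_A,A^{\mathsf T}(u-\delta)\rangle\le12C_1mp^{-2}\gamma D^2=12C_1c_0D^2.$$

A small enough $c_0$ gives the claim. ∎

*Proof of Theorem 1.* The values of $d$ are deterministic, and there are at most $B+\log_2N+9$ rounds. So the candidates of all rounds form a set covered by Lemma 8. The condition $d\ge d_*$ says exactly that $\lambda\sigma+\Delta\le\gamma\bar D$.

Suppose $\|\tilde x-(x+b)\|_2\le d$ for some constant $b$. The signal $x+b$ also has order $m$, and Correct ignores constants. By Propositions 7 and 9, the next iterate is within $D/(36e^2)=d/2$ of $x$ plus a constant. The final error is thus below $d_*$. Since $\lambda\le C\Lambda\sqrt{m/L}$, this gives (3). ∎

#### 3.4.2 Adversarial outlier values

In Model B we set $d_*=8\sigma N/\alpha$. The step $\mathrm{Correct}(r,D)$ minimizes $\|r-u\|_1$ subject to $\|u\|_{\mathcal A}\le mD$. Both steps of the loop are now linear programs.

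*Proof of Theorem 2.* Let $o_t$ be the indicator of $t\in O_1$, and put

$$Y=\sup_{\|h\|_{\mathcal A}\le1}\Big|\sum_t(o_t-\mathbb Eo_t)|h_t|\Big|.$$

We use symmetrization and contraction [26, Lemma 6.3 and Theorem 4.12]. Inside the expectation of a convex increasing function, the first replaces $o_t-\mathbb Eo_t$ by independent signs $\epsilon_t$, and the second replaces $|h_t|$ by $h_t$. Each costs a factor of two. For $\nu=1$, the unit ball of the folding norm is the absolutely convex hull of at most $N^4$ windows. So for $s>0$,

$$\mathbb Ee^{sY}\le\mathbb E\exp\Big(4s\max_w\Big|\sum_t\epsilon_tw_t\Big|\Big)\le2N^4e^{16s^2/\ell}.$$

Thus $Y\le C\sqrt{\log N/\ell}$ with probability at least $1-1/N$.

Every window gives $O_2$ weight at most $2J/\ell$. With $O=O_1\cup O_2$, it follows that for all $h$,

$$\sum_{t\notin O}|h_t|-\sum_{t\in O}|h_t|\ge\alpha\|h\|_1-\Big(2Y+\frac{4J}\ell\Big)\|h\|_{\mathcal A}\ge\alpha\|h\|_1-\frac{\alpha\|h\|_{\mathcal A}}{144\,m4^m}. \tag{9}$$

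The last step uses the hypotheses on $L$ and $J$, together with $m^3k16^m\le C17^m$ and $m^2k4^m\le C5^m$.

In one round, $\delta=x-x'$ is feasible by (5). So $h=u-\delta$ satisfies $\|h\|_{\mathcal A}\le36m4^md$ and $\|y-x-h\|_1\le\|y-x\|_1$. By the triangle inequality, the left side of (9) is then at most $2\sigma N$. Hence

$$\|h\|_1\le2\sigma N/\alpha+d/4\le d/2$$

whenever $d\ge d_*$. The invariant is preserved, and the final error is below $d_*$. ∎

### 3.5 Periodicity Detection without False Alarms

To test $q$, we ask whether some bounded filter removes the signal while passing the frequencies in $\Omega_q$. An even real trigonometric polynomial $H$ of degree at most $W$ acts by convolution, multiplying $e^{2\pi i\omega t}$ by $H(\omega)$. Let

$$I_1=[W,N-W),\qquad I_2=[2W,N-2W),\qquad\beta_q=\tfrac15(1+q^2/\ell^2)^{-m}.$$

The test seeks such an $H$, and weights $v_T\ge0$ on the foreign integers, subject to

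$$\begin{gathered}0\le H\le e^2,\qquad\|1_{I_1}(H*\hat x)\|_2\le e^2\varepsilon\sqrt N,\qquad\sum_Tv_T\le m,\\ H(\omega)\ge\max\Big\{\beta_q,\ \frac15\Big(1-\sum_{T\text{ shadows }\omega}v_T\Big)\Big\}\quad(\omega\in\Omega_q).\end{gathered}\tag{10}$$

It reports $q$ when this convex program is infeasible.

For $T\le P$ let $G_T(\omega)=|1-a_n(e^{2\pi iT\omega})|^2$, where $n=\ell\lceil P/T\rceil$. This has degree below $2k\ell P$ and vanishes at the multiples of $1/T$. Since $|1-e^{2\pi iu}|\ge4\operatorname{dist}(u,\mathbb Z)$, the quantity $v$ in Lemma 5 is at least $16m$ if $T$ does not shadow $\omega$. It is at least $16\ell^2/q^2$ if $T$ is foreign and $\omega\in\Omega_q$. As $(1-1/(2m))^{2m}\ge1/4$, every product $G$ of at most $m$ factors $G_T$ satisfies

$$\begin{gathered}0\le G\le e^2,\qquad G(\omega)\ge\tfrac15\ \text{ if no factor's }T\text{ shadows }\omega,\\ G\ge\beta_q\text{ on }\Omega_q\ \text{ if every }T\text{ is foreign}.\end{gathered}\tag{11}$$

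*Proof of Theorem 3.* Absorb the constant $b$ into $x$. For foreign $T_i$ put $H_i=G_{T_i}$. For $q\mid T_i$ put

$$H_i(\omega)=\sum_{\omega'\in\Omega_q}F_{T_i}(\omega-\omega'),\qquad F_T(\omega)=\Big|\frac1T\sum_{j=0}^{T-1}e^{2\pi ij\omega}\Big|^2.$$

The $T$ translates of $F_T$ by multiples of $1/T$ sum to one. So this $H_i$ lies in $[0,1]$, equals one on $\Omega_q$, and vanishes at all other multiples of $1/T_i$. Let $H^\circ=\prod_iH_i$. By the degree bound in (2), $H^\circ$ annihilates every term of $x$ with $\omega\notin\Omega_q$.

*No false alarms.* If $q$ is absent, then $H^\circ*x=0$. Take $H=H^\circ$, with $v_T=1$ on the foreign $T_i$ and zero elsewhere. By (11) this is feasible, so $q$ is not reported.

*Detection.* Suppose $(H,v)$ is feasible and the amplitudes on $\Omega_q$ are constant. Then $\|1_{I_1}(H*x)\|_2\le2e^2\varepsilon\sqrt N$, and so

$$\|1_{I_2}(H^\circ*H*x)\|_2\le2e^4\varepsilon\sqrt N.$$

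The sequence $H^\circ*H*x$ is $q$-periodic, and $I_2$ contains at least $N/(4q)$ full periods. Parseval's identity gives

$$\sum_{\omega\in\Omega_q}H^\circ(\omega)^2H(\omega)^2|c_\omega|^2\le16e^8\varepsilon^2. \tag{12}$$

Both filters are at least $\beta_q$ on $\Omega_q$, so the second condition in (4) fails.

For the first condition, call $\omega\in\Omega_q$ heavy if the integers shadowing it have total weight at least $1/2$. Make $\lceil2m\log P\rceil$ independent draws, each selecting $T$ with probability $v_T/m$ and otherwise nothing. A given heavy frequency is left unshadowed with probability at most $1/P$. Since $|\Omega_q|<P$, some outcome shadows every heavy frequency.

Add the foreign $T_i$ to this outcome, obtaining a set $U$ of size at most $M$. At any frequency of $\Omega_q$ not shadowed by $U$, we have $H\ge1/10$ and $H^\circ\ge1/5$. So (12) gives $E_q\le C\varepsilon^2$. ∎

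Shadows cover few harmonics. For foreign $T$, multiplication by $T$ maps $\Omega_q$ onto some $\Omega_{q'}$ with $q'\ge2$, with fibers of equal size. At most $2q'P\varrho$ points of $\Omega_{q'}$ are within $P\varrho$ of zero, and $|\Omega_{q'}|\ge q'/\log_2(2q')$. Hence $M$ foreign integers shadow at most a fraction $Cm^{5/2}\log^3N/L$ of $\Omega_q$. In the setting of Theorem 1, a flat spectrum such as that of a spike train therefore keeps at least half of its energy on $\Omega_q$ in $E_q$. If $q<\ell/\sqrt m$, nothing is shadowed.

## 4 Lower Bounds and Discussions

### 4.1 Number of Cycles

**Proposition 10.** *In Model B let $\alpha\le1/2$. Recovering every binary sequence of known period $P$ with probability $1/2$ requires $\lceil L\rceil\ge\log(P/3)/(2\alpha^2)$, even with exact inliers and no outages.*

*Proof.* Draw the $P$ bits uniformly. Let $O_1$ have rate $(1-\alpha)/2$, and let the adversary flip the samples in it. Each bit is seen at most $\lceil L\rceil$ times. By the Bhattacharyya bound, its Bayes error is at least $\frac14(1-\alpha^2)^{\lceil L\rceil}\ge\frac14e^{-2\alpha^2\lceil L\rceil}$. These errors are independent. So all bits are decoded correctly with probability at most $\exp(-\frac P4e^{-2\alpha^2\lceil L\rceil})$, and the claim follows. ∎

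For fixed $m$ and $1/P\le\alpha\le1/2$, this matches the number of cycles in Theorem 2 and Corollary 4 up to a constant factor.

### 4.2 Noise Level and Shadows

Call two signals **confusable** if the two laws of $y$ are within $1/4$ in total variation for some Gaussian noise in Model A with $p=1/2$ and $\Delta=0$. Let $b=\sigma/(5\sqrt L)$.

**Proposition 11.**

*(a) Signals that differ by at most $b$ at every $t\in[N]$ are confusable.*

*(b) Let $x$ have order $m$ and constant amplitudes on $\Omega_q$. Let $U$ be a set of foreign integers. Suppose the harmonics in $\Omega_q$ not shadowed by $U$ sum to a sequence bounded by $b/2$. Then $x$ is confusable with a signal of order $m+n|U|$ in which $q$ is absent. Here $n$ is any integer with $n\ge4\pi e\varrho N$ and $2^{-n}\sum_{\Omega_q}|c_\omega|\le b/2$.*

*(c) If $2m\le q\le P$ and $|V|\le b\,(q^2/(4\pi N))^m$, then $V\cos(2\pi t/q)$ is confusable with a signal of order $m$ in which $q$ is absent.*

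*Proof.* (a) Let the difference be $bg$, with $|g_t|\le1$. With independent standard normal variables $\Gamma_j,\Gamma_t'$, put

$$\xi_t=\sigma\Big(g_t\Gamma_{\lfloor t/P\rfloor}+\sqrt{1-g_t^2}\;\Gamma'_t\Big).$$

This noise satisfies Model A. Adding $bg$ amounts to shifting each of the $\lceil L\rceil$ variables $\Gamma_j$ by $b/\sigma$. The total variation is thus at most $b\sqrt{\lceil L\rceil}/(2\sigma)<1/4$.

(b) Delete the unshadowed harmonics. For each shadowed $\omega$, choose $T\in U$ and $j$ with $|\omega-j/T|\le\varrho$. In $e^{2\pi i\omega t}=e^{2\pi ijt/T}e^{2\pi i(\omega-j/T)t}$, replace the second factor by its Taylor polynomial of degree $n-1$. The error is at most $(2\pi\varrho N)^n/n!\le2^{-n}$. The new term is annihilated by $(1-S^T)^n$, and its frequency is not in $\Omega_q$. Take real parts and apply (a).

(c) Interpolate the function $u\mapsto\cos(ut)$ at the nodes $2\pi/(q-j)$, $1\le j\le m$, and evaluate at $2\pi/q$. The Lagrange weights do not depend on $t$, so the result is a combination of sinusoids with periods $q-1,\dots,q-m$. The error is at most

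$$\frac{N^m}{m!}\prod_{j=1}^m\frac{4\pi j}{q^2}=\Big(\frac{4\pi N}{q^2}\Big)^m.$$

Apply (a). ∎

Applied to $0$ and $b(-1)^t$, part (a) shows that the rate $\sigma/\sqrt L$ in Theorem 1 cannot be improved. Part (b) shows that shadowed energy cannot be used by a test that avoids false alarms on signals of somewhat larger order. Part (c) shows that, for a long sinusoid, the threshold in (4) must grow with an exponent linear in $m$.

### 4.3 Hardness of Direct Fitting

RobustFold never searches for the best tuple of periods. That search is intractable in general, even for records far longer than Theorem 1 requires.

**Theorem 12.** *Fix $\delta\in(0,1)$ and $\varepsilon_0\in(0,1/100)$. Given $m$, $P$ and $y\in\mathbb Q^N$ with $N\ge P^{2-\delta}$, it is NP-hard to distinguish the following cases.*

1. *Some sum $x$ of $m$ periodic sequences, with periods at most $P$, has $\|y-x\|_2\le\varepsilon_0\sqrt N$.*
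2. *Every signal $x$ of order $m$ has $\|y-x\|_2\ge\sqrt N/100$.*

*Proof.* We reduce from vertex cover [27], on a graph with a large number $n$ of vertices and with budget $m\le n$. Put $P=n^{C'}$ for a fixed integer $C'\ge\max(40,4/\delta)$, and $N=P^2/n^4$. Then $\varrho\le n^3/N$.

Assign to each vertex $v$ a prime $T_v\in(P/2,P]$. Choose them so that no set of at most four satisfies a nontrivial integer linear relation with coefficients bounded by $n^8$. A greedy choice works in polynomial time, since each new prime must avoid at most $n^{36}$ values.

For an edge $g=\{u,v\}$, choose $j_g$ with $j_gT_v\equiv1\pmod{T_u}$, and let $\omega_g=j_g/T_u$. This frequency is also within $4/P^2$ of a multiple of $1/T_v$. Set

$$y_t=\sum_g\cos(2\pi\omega_gt).$$

If there is a cover of size $m$, move each $\omega_g$ to the nearby harmonic of a covering vertex. This changes $y$ uniformly by at most $8\pi n^2N/P^2=o(1)$, so case 1 holds.

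For the converse, say that $T\le P$ *meets* $g=\{u,v\}$ if $\omega_g$ is within $n^3/N$ of a multiple of $1/T$. Then $Tj_g\equiv j\pmod{T_u}$ for some $|j|\le n^7$. Multiplying by $T_v$ gives

$$T=j'T_u+jT_v,\qquad|j'|\le4n^7.$$

By the choice of primes, any two such representations of $T$ coincide. So all edges met by $T$ share a vertex, and $T_u$ meets only edges containing $u$.

It follows that the frequencies $\pm\omega_g$ are at least $n^3/(2N)$ apart modulo one. Indeed, if $\omega_g$ were closer to $\pm\omega_{g'}$ for another edge $g'$, the primes of both endpoints of $g$ would meet $g'$. Also $\operatorname{dist}(2\omega_g,\mathbb Z)\ge1/P$.

Suppose there is no cover of size $m$, and let $x$ satisfy (1). Some edge $g$ is met by no $T_i$. The filter $G=\prod_iG_{T_i}$ annihilates $x$, and $G(\omega_g)\ge1/5$ by (11). Summing geometric series over the at most $n^2$ other frequencies gives

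$$\Big|\sum_{t\in I_1}(G*y)_te^{-2\pi i\omega_gt}\Big|\ge\frac{|I_1|}{10}-\frac{CN}n.$$

Since $|I_1|\ge3N/4$, we obtain $e^2\|y-x\|_2\ge\|1_{I_1}(G*y)\|_2\ge0.08\sqrt N$. This gives case 2, with room to round $y$ to rational values. ∎

### 4.4 Limitations

These results are theoretical. The constants are large, the convex programs are expensive, and we report no experiments. Periods must be integers, and the factors $m^5$ and $17^m$ are not claimed to be optimal. The lower bound $\sigma/\sqrt L$ uses dependent noise, so weaker components may be detectable under independent noise. Finally, Theorem 3 measures the unshadowed part in mean square, whereas Proposition 11(b) uses the maximum norm. A gap therefore remains for very spiky waveforms.

## 5 Conclusion

The detection problem posed by Wen et al. can be solved in polynomial time from a record only slightly longer than the longest admissible period, for any fixed number of components. No assumption on waveforms, frequency separation or noise moments is needed to recover the signal. The periods then follow without false alarms, although direct fitting is NP-hard. Two questions remain: whether a number of cycles nearly linear in $m$ suffices, and whether polynomially many in $m$ suffice against adversarial outlier values.

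## References

[1] Q. Wen, K. He, L. Sun, Y. Zhang, M. Ke, H. Xu. RobustPeriod: Robust time-frequency mining for multiple periodicity detection. SIGMOD, 2021. arXiv:2002.09535.

[2] R. A. Fisher. Tests of significance in harmonic analysis. *Proc. R. Soc. A* 125, 1929.

[3] M. Vlachos, P. Yu, V. Castelli. On periodicity detection and structural periodic similarity. SDM, 2005.

[4] T.-H. Li. Laplace periodogram for time series analysis. *JASA* 103, 2008.

[5] M. Vogt, O. Linton. Nonparametric estimation of a periodic sequence in the presence of a smooth trend. *Biometrika* 101, 2014.

[6] I. M. Karabash, J. Prestin. Recovery of periodicities hidden in heavy-tailed noise. arXiv:1512.08732.

[7] W. A. Sethares, T. W. Staley. Periodicity transforms. *IEEE Trans. Signal Process.* 47, 1999.

[8] S. V. Tenneti, P. P. Vaidyanathan. Minimum data length for integer period estimation. *IEEE Trans. Signal Process.* 66, 2018.

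[9] P. Saidi, G. K. Atia. Support recovery of periodic mixtures with nested periodic dictionaries. arXiv:2110.13200.

[10] Z. Chen, H.-T. Wu. When Ramanujan meets time-frequency analysis in complicated time series analysis. arXiv:2004.00076.

[11] Y. Chen, Y. Chi. Robust spectral compressed sensing via structured matrix completion. *IEEE Trans. Inf. Theory* 60, 2014.

[12] X. Chen, A. De. Reconstruction under outliers for Fourier-sparse functions. SODA, 2020. arXiv:1907.04274.

[13] C. Fernandez-Granda, G. Tang, X. Wang, L. Zheng. Demixing sines and spikes: Robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.

[14] A. Juditsky, A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.* 27, 2009.

[15] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[16] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

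[17] E. Candès, T. Tao. The Dantzig selector. *Ann. Statist.* 35, 2007.

[18] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.

[19] S. Bahmani. Nearly optimal robust mean estimation via empirical characteristic function. *Bernoulli* 27, 2021.

[20] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.

[21] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

[22] J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Trans. Inf. Theory* 15, 1969.

[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[24] P. R. Winters. Forecasting sales by exponentially weighted moving averages. *Management Science* 6, 1960.

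[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[26] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[27] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
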